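# Learning Threshold Cascades from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sample bounds for threshold models of contagion grow with the number of edge weights, which is of order $N^2$ on an unknown network of $N$ nodes. We study the case in which thresholds are drawn uniformly once and then kept fixed. For a single cascade lasting $T$ steps, $(T/\epsilon)^{O(T)}\log N$ samples suffice to predict the final status of all but an expected $\epsilon$ fraction of the nodes. This holds for every graph and every seed distribution, and it needs no activation times. For small $\epsilon$ we prove a matching lower bound of $(1/\epsilon)^{\Omega(T)}\log N$. With independent seeds and fixed $\epsilon$, a polynomial-time learner needs only $\mathrm{poly}(T)\log N$ samples. Competition makes the problem exponentially harder: two cascades lasting two steps can require $\Omega(N^2/\epsilon)$ samples. A small random perturbation of the weights restores the logarithmic bound for any fixed number of cascades and steps.

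## 1 Introduction

In a threshold model, a person adopts a product or a rumor once enough of her neighbors have done so. These models underlie much of the algorithmic work on viral marketing and competing campaigns [Kempe et al., 2003; Borodin et al., 2010]. Before they can be used, they must be learned from past cascades. Networks are large and observed cascades are few, so the basic question is how fast the amount of data must grow with the network. We show that, with random thresholds, the growth is logarithmic for one cascade and at least quadratic for two.

**Motivation and related works.** Narasimhan et al. [2015] studied PAC learning of a single threshold cascade, with a sample bound nearly linear in the number $M$ of edges. Wang and Tong [2022] treated $S$ competing cascades and stated the bound $\tilde O(SQ(N+M)/\epsilon)$, where $Q$ is the numerical precision. Their experiments do far better than this bound. On a model with over ten thousand parameters, 100 samples give an accuracy above 99%. Their analysis leaves two features of those experiments unused: the loss is averaged over the nodes, and the thresholds are drawn uniformly. We determine what these two features imply.

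Related bounds concern models whose randomness is renewed in every cascade. The bounds of Du et al. [2014] and He et al. [2016] are either polynomial in the network size or depend on a density ratio that can be very large. Logarithmic bounds are known for recovering the graph, but they are polynomial in the in-degree and need activation times and further conditions [Netrapalli and Sanghavi, 2012; Daneshmand et al., 2014]. Sadeh et al. [2020] bound the number of simulations needed for influence maximization in terms of the diffusion length. We know of no earlier logarithmic bound for fixed-threshold cascades on graphs of unrestricted degree.

Several of our tools are borrowed. We use Maurey's sampling argument [Pisier, 1981], as Bartlett [1998] did for networks with bounded weights and Lipschitz activations. We handle cycles by deleting visited nodes, in the manner of Weitz [2006]. One efficient learner uses the forward training of Ross and Bagnell [2010]. The other follows Friedgut [1998] and O'Donnell and Servedio [2007].

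**Contribution.** Our results are as follows.

- **Logarithmic sample complexity.** For one cascade and small $\epsilon$, the sample complexity is $(1/\epsilon)^{\Theta(T)}\log N$, whether or not activation times are observed (Theorem 7).
- **The cost of feedback.** The exponential dependence on $T$ comes from cycles. On acyclic networks of depth $T$ with a known order, $\mathrm{poly}(T/\epsilon)\log N$ samples suffice (Theorems 2 and 5).
- **The cost of competition.** Two cascades need $\Omega(N^2/\epsilon)$ samples (Theorem 6). After a small perturbation, the dependence on $N$ is logarithmic again (Theorem 1).
- **Efficient learning.** Linear programming attains a logarithmic bound from activation times (Theorem 3). With independent seeds, final statuses suffice for a polynomial-time learner (Theorem 4).

The proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

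We use the model of Wang and Tong [2022], without a bound on precision. There are $N\ge2$ nodes and $S$ cascades. For each cascade $s$, node $v$ has a threshold $\theta_v^s$ and incoming weights $w_{uv}^s\ge0$, where $w_{vv}^s=0$ and $\sum_u w_{uv}^s\le1$.

The initial status $\mathbf I_0$ gives each cascade a seed set, and these sets are disjoint. In each step $t\ge1$, an inactive node $v$ sums, for every $s$, the weights $w^s_{uv}$ of the nodes that were $s$-active after step $t-1$.

- **Phase 1.** Cascade $s$ *passes* if its sum is at least $\theta_v^s$.
- **Phase 2.** If some cascade passes, $v$ permanently joins the passing cascade with the largest sum. Ties go to the smaller index.

We write $\tau_v$ for the activation time of $v$, with $\tau_v=\infty$ if $v$ stays inactive. The influence function $F$ maps $\mathbf I_0$ to the final statuses $F_v(\mathbf I_0)$. When $S=1$ we drop the index $s$, call the seed set $X$, and write $X_u$ for the indicator of $u\in X$.

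### 2.2 Learning settings

An *instance* consists of the weights and a distribution $\mathcal D$ of initial statuses. Both are arbitrary and unknown to the learner.

**Assumption 1.** After the instance is fixed, the thresholds are drawn independently and uniformly from $(0,1)$. They are the same in all training and test samples.

The learner receives $K$ samples whose initial statuses are drawn independently from $\mathcal D$. A *snapshot* is a pair $(\mathbf I_0,F(\mathbf I_0))$. A *trajectory* also records the outcome of both phases in every step.

**Definition 1.** The *risk* of a learner with output $\hat F$ is
$$\frac1N\sum_v\Pr\big[\hat F_v(\mathbf I_0)\ne F_v(\mathbf I_0)\big].$$
The probability is over the random parameters, the training data, and a fresh $\mathbf I_0\sim\mathcal D$.

Up to a normalizing factor between $S$ and $2S$, this is the expected loss of Wang and Tong. We measure the length of a diffusion by
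$$\rho_T=\frac1N\sum_v\Pr[T<\tau_v<\infty].$$
Thus $\rho_T=0$ if every diffusion ends within $T$ steps. Learners are given $T\ge1$ and $0<\epsilon\le1/2$.

**Definition 2.** The *sample complexity* $K_S^*(N,T,\epsilon)$ is the least $K$ for which some learner has risk at most $\epsilon$ on every instance with $\rho_T\le\epsilon/2$.

## 3 Learnability analysis

Assumption 1 holds throughout the paper. The next assumption is used only in the upper bounds for $S\ge2$, and Theorem 6 shows that it cannot be dropped there.

**Assumption 2.** For a known $\sigma\in(0,1)$, all weights into $v$ for cascade $s$ are multiplied by a *gain* $g_v^s$. The gains are drawn once, independently and uniformly from $[1-\sigma,1]$.

We continue to write $w$ for the weights before multiplication. When $S=1$ there is no perturbation, and we set $g_v=1$ and $\sigma=1$ in formulas.

The idea is to show that each node, however large its degree, behaves almost like a node of a sparse network. Thresholds are discontinuous, and each is reused in every step, so we need a way to control errors that travel around cycles.

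### 3.1 Sparse hypothesis space

*Deleting* a set $R$ means keeping its nodes inactive forever, without changing any weights.

**Lemma 1.** *Fix $\mathbf I_0$, a set $R$, and a non-seed $v\notin R$. Let $\zeta^{s,t}$ be the sum of $w^s_{uv}$ over the nodes that are $s$-active after step $t-1$ when $R\cup\{v\}$ is deleted. These sums do not depend on the thresholds or gains of $v$. When only $R$ is deleted, the activation time and cascade of $v$ are obtained by applying the two phases to $g_v^s\zeta^{s,t}$ for $t=1,2,\dots$. In particular, for $S=1$,*
$$\tau_v\le t\iff\zeta^t\ge\theta_v.\tag{1}$$

Taking expectations in (1) recovers the path representation of Kempe et al. [2003]. Start a walk at $u_0=v$, and move from $u_j$ to $u$ with probability $w_{uu_j}$. Stop with the remaining probability, or when a move would revisit a node. By induction on $t$, the resulting path $P=(u_0,u_1,\dots)$ satisfies, for every $X$,
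$$\Pr_\theta[\tau_v\le t]=\Pr_P[u_j\in X\text{ for some }j\le t].\tag{2}$$

**Definition 3 (Hypothesis space).** In a *$k$-sparse model*, each node has, for each cascade, a list of $k$ entries. An entry is a node or a blank. The weight of $u$ is its multiplicity divided by $k$, times a gain. Let $\mathcal H_v$ be the class of maps from $\mathbf I_0$ to the status of $v$ after step $T$ in a $k$-sparse model.

To *sparsify* a model, fill all entries independently, placing $u$ in an entry for $(v,s)$ with probability $w^s_{uv}$. Keep the thresholds and gains.

**Lemma 2.** *Fix $\mathbf I_0$ and $v$. The probability that a model and its sparsification give $v$ different statuses after step $T$ is at most*

- *$T/(2\sqrt k)$ if $S=1$;*
- *$(S^2T/\sigma)^T/\sqrt k$ if $S\ge2$ and Assumption 2 holds.*

For one cascade, then, the errors of successive steps only add up, even on a graph with cycles.

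### 3.2 Generalization performance

**Theorem 1.** *Empirical risk minimization (ERM) over $\mathcal H_v$, run separately for each node on $K$ snapshots, has risk at most $\epsilon+\rho_T$ for a suitable $k$ and*

- *$K=(T/\epsilon)^{O(T)}\log N$ if $S=1$;*
- *$K=(ST/\sigma)^{O(T^2)}\epsilon^{-O(T)}\log N$ if $S\ge2$ and Assumption 2 holds.*

**Remark 1.** Let $S=1$. Suppose that, as in the experiments of Wang and Tong, the seed set has size at least $N/10$ and is uniform given its size. Then (2) gives $\rho_T\le0.9^T$. So $O_\epsilon(\log N)$ snapshots suffice, with no assumption on the network at all.

Without feedback, the dependence on $T$ is polynomial.

**Theorem 2.** *Let $S=1$. Suppose that all edges of positive weight go forward in an order known to the learner, and that no path has more than $T$ edges. Then $O(T^5\epsilon^{-4}\log N)$ snapshots suffice for risk $\epsilon$.*

### 3.3 Efficient ERM

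Exhaustive search in Theorem 1 takes time polynomial in $N$, but the exponent depends on $T$ and $\epsilon$. Trajectories let us replace the search by linear programs.

**Theorem 3.** *Let $S=1$, or let Assumption 2 hold. There is a learner with risk at most $\epsilon+\rho_T$ that uses $K=(S/(\sigma\epsilon))^{O(2^T)}\log N$ trajectories and runs in time $\mathrm{poly}(N,S,K)$.*

We can do much better when $S=1$ and each node $u$ is seeded independently with an unknown probability $p_u$. Fix $v$ and the thresholds, and put $c_u=\mathrm{Cov}_X(F_v(X),X_u)$. The sum of the $c_u$ is the total influence of the monotone Boolean function $F_v$. Its expectation is bounded on every network, however long the diffusion lasts.

**Lemma 3.** *With independent seeds, $\mathbb E_\theta\sum_u c_u\le1$. Moreover, for $0<\lambda<1/2$,*
$$\mathbb E_\theta\sum_{u:\ p_u\notin[\lambda,1-\lambda]}c_u\le(T+2)\lambda+\Pr[T<\tau_v<\infty].$$

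**Theorem 4.** *Let $S=1$ and let the seeds be independent. There is a learner with risk at most $\epsilon+32\rho_T$ that uses $K=(T/\epsilon)^{O(1/\epsilon^2)}\log N$ snapshots and runs in time $N^2\,\mathrm{poly}(K)$.*

**Remark 2.** Since $\rho_N=0$, every single-cascade instance with independent seeds can be learned to any fixed accuracy in polynomial time, without activation times. If diffusions last $\mathrm{polylog}(N)$ steps, then $\mathrm{polylog}(N)$ samples suffice.

## 4 Lower bounds

In this section the learner receives trajectories and knows all thresholds. The weights are not perturbed.

### 4.1 Impact of feedback

**Theorem 5.** *Let $S=1$ and $T=2\ell+2$, and let $N$ be sufficiently large in terms of the other parameters. For every learner there are instances with $\rho_T\le N^{-1/2}$ and the following properties.*

*(a) If $\ell\ge3$, $q\ge2$ and $K\le q^{\ell-2}\log_2N/(20\ell)$, the risk is at least $2^{-18}\ell^{-4}q^{-3}$.*

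*(b) If $\ell\ge8$ and $K\le1.1^{\ell-1}\log_2N/10$, the risk is at least $2^{-18}\ell^{-2}$, even with independent seeds.*

*Proof sketch.* The network is a tree whose leaves receive late signals from hidden sources. Each leaf also listens to its ancestors, and an ancestor that becomes active early activates the leaf before its signal arrives. We show that a leaf that decides the test outcome has been masked in this way in nearly every training sample. ∎

Part (b) shows that some exponential dependence on a power of $1/\epsilon$ is unavoidable in Theorem 4.

### 4.2 Impact of the number of cascades

**Theorem 6.** *Let $S\ge2$ and $\epsilon\le1/120$, and let $N$ be sufficiently large. On acyclic networks with a known order and independent seeds, risk $\epsilon$ requires*

*(a) $\Omega(N^2/\epsilon)$ samples, even if every diffusion ends in two steps;*

*(b) $\Omega(N/\epsilon)$ samples, even if the depth is $O(\log N)$ and two cascades never pass at the same node.*

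Part (a) matches the upper bound stated by Wang and Tong on dense graphs, up to logarithmic factors. Part (b) holds for any rule in Phase 2. At that depth, one cascade needs only $O(\epsilon^{-4}\log^6N)$ samples by Theorem 2.

Combining the upper and lower bounds gives our main result.

**Theorem 7.** *There is an absolute constant $c>0$ such that, for $T\ge8$, $\epsilon\le cT^{-5}$ and all $N\ge N_0(T,\epsilon)$,*
$$K_1^*(N,T,\epsilon)=(1/\epsilon)^{\Theta(T)}\log N,\qquad K_S^*(N,T,\epsilon)=\Omega(N^2/\epsilon)\quad(S\ge2).$$
*Both statements hold for snapshots and for trajectories.*

## 5 Further discussions

With random thresholds, the data needed to learn one cascade depend mainly on how long it lasts, and only logarithmically on the size of the network. Competition removes this advantage in two ways. Phase 2 can amplify a tiny difference between two sums, and one cascade can block another.

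Our guarantees are averages over the thresholds. Their constants are large, so they give rates of growth and do not predict experimental sample sizes.

Two questions remain open. We do not know whether $\mathrm{poly}(T)\log N$ samples suffice for one cascade at fixed accuracy under arbitrary seed distributions. We also do not know whether the doubly exponential dependence on $T$ in Theorem 3 can be made singly exponential.

# Supplementary Materials

## A Proofs

We use four standard facts.

**F1.** For a finite class $\mathcal H$ and a loss in $[0,1]$, ERM on $m$ samples has expected excess loss at most $\sqrt{\ln|\mathcal H|/(2m)}$. This is the maximal form of Hoeffding's inequality.

**F2.** Consider linear forms of $\ell_1$ norm at most 2 in $D$ features bounded by 1, and a loss that is $(1/\gamma)$-Lipschitz in the value of the form. ERM on $m$ samples has expected excess loss at most $(4/\gamma)\sqrt{2\ln(2D)/m}$ [Shalev-Shwartz and Ben-David, 2014, Theorem 26.3 and Lemmas 26.9 and 26.11].

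**F3.** Let $Q$ be a polynomial of degree at most $d$ in independent bits whose means lie in $[\lambda,1-\lambda]$. Then $\|Q\|_4\le(9/\lambda)^{d/4}\|Q\|_2$ [O'Donnell, 2014, Theorem 10.21].

**F4.** Let $f$ take values in $[-1,1]$. Let $\tilde f$ be the least-squares fit to $m$ samples of $f$ in a linear space $\mathcal L$ of dimension $D$, truncated to $[-1,1]$. Then [Györfi et al., 2002, Theorem 11.3]
$$\mathbb E\|\tilde f-f\|_2^2\le8\inf_{Q\in\mathcal L}\|Q-f\|_2^2+O\big(D(1+\log m)/m\big).$$

### A.1 Proof of Lemma 1

While $v$ is inactive, it contributes to no sum. The processes with $R$ and with $R\cup\{v\}$ deleted therefore agree until $v$ activates. So the sums that $v$ examines, up to and including its activation, are $g_v^s\zeta^{s,t}$. The second process never uses the parameters of $v$. Finally, (1) holds because $\zeta^t$ is nondecreasing in $t$. ∎

### A.2 Proof of Lemma 2

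Hats denote the sparsified model.

**One cascade.** Let $e_t$ be the largest probability, over all nodes and all deleted sets $R$, that the two models disagree on whether the node is active after step $t$. Then $e_0=0$.

Fix a non-seed $v\notin R$. Let $x$ and $\hat x$ be the activity vectors after step $t-1$ with $R\cup\{v\}$ deleted. They are independent of $\theta_v$ and of the list of $v$. By (1), the probability of disagreement at $v$ equals
$$\mathbb E|\zeta^t-\hat\zeta^t|\le\sum_u w_{uv}\,\mathbb E|x_u-\hat x_u|+\mathbb E\Big|\sum_u(w_{uv}-\hat w_{uv})\hat x_u\Big|\le e_{t-1}+\frac1{2\sqrt k}.\tag{3}$$
The last step holds because, given $\hat x$, the sum $\sum_u\hat w_{uv}\hat x_u$ is an average of $k$ independent bits with mean $\sum_u w_{uv}\hat x_u$. Hence $e_T\le T/(2\sqrt k)$.

**Several cascades.** Now let $e_t$ be the largest probability of a disagreement in status at any step up to $t$. The argument for (3) shows that $\Delta^{s,j}=\zeta^{s,j}-\hat\zeta^{s,j}$ satisfies
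$$\mathbb E|\Delta^{s,j}|\le e_{t-1}+\frac1{2\sqrt k}\qquad(j\le t).$$

Condition on all these sums, fix $j$, and drop it from the notation. Cascade $s$ passes in exactly one model with probability at most $|\Delta^s|$.

Put $\mu_s=\min(\zeta^s,\hat\zeta^s)$. Cascades $s$ and $r$ can both pass in both models only if $\theta_v^s\le\mu_s$ and $\theta_v^r\le\mu_r$. This event has probability $\mu_s\mu_r$ and is independent of the gains. If $\mu_s\mu_r>0$, the two models rank $s$ and $r$ differently only when $\ln g_v^s-\ln g_v^r$ lies in a fixed interval of length at most $|\Delta^s|/\mu_s+|\Delta^r|/\mu_r$. The density of $\ln g_v^s$ is at most $1/\sigma$. So this pair causes a disagreement with probability at most $(|\Delta^s|+|\Delta^r|)/\sigma$.

Summing over cascades, pairs and steps gives
$$e_t\le\Lambda\Big(e_{t-1}+\frac1{2\sqrt k}\Big),\qquad\Lambda=S^2T/\sigma\ge2.$$
Hence $e_T\le\Lambda^T/\sqrt k$. ∎

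### A.3 Proof of Theorem 1

The rule of a node in a $k$-sparse model is determined by three things:

- its lists;
- the least passing count for each cascade;
- the Phase 2 ranking of the $Sk$ pairs (cascade, positive count).

The number of rules is thus at most $(N+1)^{Sk}(k+1)^S(Sk)!\le(2Sk(N+1))^{Sk}$.

The status of $v$ after step $T$ depends only on the rules of nodes reached from $v$ by fewer than $T$ list look-ups. For $k\ge2$ there are at most $2(Sk)^{T-1}$ such nodes, and their rules can be specified in breadth-first order. Therefore
$$\ln|\mathcal H_v|\le2(Sk)^T\ln(2Sk(N+1)).$$

Take $k=\lceil T^2/\epsilon^2\rceil$ if $S=1$, and $k=\lceil4\Lambda^{2T}/\epsilon^2\rceil$ otherwise. For fixed thresholds and gains, the best member of $\mathcal H_v$ is at least as accurate as a random sparsification. By Lemma 2, its expected error is at most $\epsilon/2+\Pr[T<\tau_v<\infty]$. By F1, ERM adds at most $\epsilon/2$ when $K\ge2\epsilon^{-2}\ln|\mathcal H_v|$. Averaging over $v$ finishes the proof. ∎

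### A.4 Proof of Theorem 2

Put $k=\lceil T^2/\epsilon^2\rceil$ and $h_v^0=X_v$. In round $t=1,\dots,T$, take $m$ fresh snapshots. For each $v$, obtain $h_v^t$ by ERM with target $F_v$ over the functions
$$X_v\vee\mathbf 1\Big[\sum_{j=1}^k h^{t-1}_{u_j}(X)\ge b\Big].$$
Here $b\in\{1,\dots,k\}$, and each $u_j$ is either a node preceding $v$ or a blank contributing zero. By F1, $m=O(T^4\epsilon^{-4}\log N)$ makes the expected excess error at most $\epsilon/(2T)$.

We claim that $h_v^t$ has expected error at most $t\epsilon/T$ whenever every path ending at $v$ has at most $t$ edges. This is clear for $t=0$.

For the induction step, acyclicity gives $F_v=X_v\vee\mathbf 1[\sum_u w_{uv}F_u\ge\theta_v]$. The functions $F_u$ and $h_u^{t-1}$ for nodes $u$ preceding $v$ are jointly independent of $\theta_v$. Sample the $u_j$ as in the sparsification, and set $b=\lceil k\theta_v\rceil$. As in (3), this candidate has expected error at most $(t-1)\epsilon/T+1/(2\sqrt k)$. Adding the excess error proves the claim. The learner outputs $h^T$. ∎

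### A.5 Proof of Theorem 3

**Tests.** Fix $v$ and $t$. Let $x_{u,s}$ indicate that $u$ is $s$-active after step $t-1$. The decisions of $v$ are the signs of at most $S^2$ affine *tests*:
$$A_s(x)=g_v^s\sum_u w^s_{uv}x_{u,s}-\theta_v^s,$$
$$A_{s,r}(x)=g_v^s\sum_u w^s_{uv}x_{u,s}-g_v^r\sum_u w^r_{uv}x_{u,r}\qquad(s<r).$$
Each has $\ell_1$ norm at most 2, counting its constant term.

Call $A_s$ *recorded* if $v$ is inactive after step $t-1$. Call $A_{s,r}$ recorded if, in addition, both cascades pass and one of them wins. A trajectory shows which tests are recorded. It also shows their labels, defined as $y=1$ if $A(x)\ge0$ and $y=-1$ otherwise.

For every test and every $\gamma>0$,
$$\Pr[A\text{ is recorded and }|A(x)|\le\gamma]\le2\gamma/\sigma.\tag{4}$$
To see this, condition on the sums $\zeta^s$ of Lemma 1. For $A_s$, the threshold must lie in an interval of length $2\gamma$. For $A_{s,r}$, we need $\theta_v^s\le\zeta^s$, and, given $g_v^r$, the gain $g_v^s$ must lie in an interval of length $2\gamma/\zeta^s$. These two events are independent.

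**Learner.** Put
$$B=6S^2/\sigma,\qquad b_t=B^2(\epsilon/B^2)^{2^{T-t}}.$$
Then $b_t=B\sqrt{b_{t-1}}$ and $b_0\le\dots\le b_T=\epsilon$.

The prediction for step 0 is $\mathbf I_0$. In round $t$, take $m$ fresh trajectories, and compute from their seeds the prediction $\hat x$ for step $t-1$. Put $\gamma=\sqrt{b_{t-1}}$. For each test, minimize the empirical mean of
$$\mathbf 1[\text{recorded}]\cdot\max\{0,\,1-y\hat A(\hat x)/\gamma\}\tag{5}$$
over affine $\hat A$ of $\ell_1$ norm at most 2. This is a linear program.

The prediction for step $t$ keeps the status of every node already predicted active. For any other node, the candidates are the cascades $s$ with $\hat A_s(\hat x)\ge0$. If there are none, the node stays inactive. Otherwise it joins the candidate that beats all other candidates in the learned pair tests, or an arbitrary candidate if none does.

**Analysis.** Let $e_t$ be the largest expected error of a node at step $t$. We prove $e_t\le b_t$ by induction, starting from $e_0=0$.

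For a true test, $\mathbb E|A(\hat x)-A(x)|\le2e_{t-1}$, because its coefficients are bounded by the nonrandom weights $w$. By (4), its expected loss (5) is at most $2\gamma/\sigma+2e_{t-1}/\gamma$. By F2, $m=O(b_0^{-2}\log(NS))$ makes the excess loss at most $b_0/\gamma$.

A wrong answer to a recorded test has loss at least 1. A node is predicted correctly at step $t$ if it was correct at step $t-1$ and all its recorded tests are answered correctly. Hence
$$e_t\le b_{t-1}+S^2(2/\sigma+3)\sqrt{b_{t-1}}\le b_t.$$
The learner outputs the prediction for step $T$. It uses $K=Tm$ trajectories and has risk at most $\epsilon+\rho_T$. ∎

### A.6 Proof of Lemma 3

Let $f=F_v$ and $D_uf(X)=f(X\cup\{u\})-f(X\setminus\{u\})$. Since $f$ is monotone, $D_uf\in\{0,1\}$. By independence, $c_u=p_u(1-p_u)\,\mathbb E_XD_uf$. By (2),
$$\mathbb E_\theta c_u=p_u(1-p_u)\Pr\big[u\in P,\ (P\setminus\{u\})\cap X=\emptyset\big]=(1-p_u)\Pr[P\cap X=\{u\}].$$
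The last events are disjoint for different $u$, which proves the first claim.

The nodes with $p_u>1-\lambda$ contribute at most $\lambda$. Suppose that $P\cap X=\{u\}$ with $p_u<\lambda$. Then either such a seed is among the first $T+1$ nodes of $P$, or the first seed on $P$ comes later. The former has probability at most $(T+1)\lambda$. By (2), the latter has probability $\Pr[T<\tau_v<\infty]$. ∎

### A.7 Proof of Theorem 4

Set
$$\eta=\frac{\epsilon}{200},\qquad\lambda=\frac\eta{T+2},\qquad d=\lceil1/\eta\rceil,\qquad\beta=\frac{\eta^2\lambda}2\Big(\frac\lambda9\Big)^d.$$
Fix $v$ and $\theta$. Let $f=F_v$, $I=\sum_u c_u$, and $U=\{u:\lambda\le p_u\le1-\lambda\}$.

**Approximation.** Ignore the constant coordinates, and expand $f$ in the orthonormal basis
$$\chi_A=\prod_{u\in A}\frac{X_u-p_u}{\sqrt{p_u(1-p_u)}}.$$
Since $D_uf\in\{0,1\}$, the coefficients satisfy $\sum_{A\ni u}\hat f(A)^2=c_u$. So the sets not contained in $U$ have total squared weight at most $\sum_{u\notin U}c_u$. The sets of size greater than $d$ have weight at most $\eta I$.

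Now take $u\in U$ with $c_u\le\beta$. Let $h=\mathbb E[D_uf\mid X_U]$. It takes values in $[0,1]$, and $\mathbb Eh=c_u/(p_u(1-p_u))\le2\beta/\lambda$. Let $Q$ be its part of degree less than $d$. Hölder's inequality and F3 give
$$\|Q\|_2^2=\langle h,Q\rangle\le\|h\|_{4/3}(9/\lambda)^{d/4}\|Q\|_2.$$
Therefore $\|Q\|_2^2\le(9/\lambda)^{d/2}(\mathbb Eh)^{3/2}\le\eta\,\mathbb Eh$. The sets $A\subseteq U$ with $u\in A$ and $|A|\le d$ have weight $p_u(1-p_u)\|Q\|_2^2\le\eta c_u$.

Discard these three kinds of sets. What remains is a polynomial of degree at most $d$ in the variables with $c_u>\beta$. Its squared distance from $f$ is at most
$$\Gamma=\sum_{u\notin U}c_u+2\eta I.$$
By Lemma 3, $\mathbb E_\theta\Gamma\le3\eta+\Pr[T<\tau_v<\infty]$.

**Learner.** Use $O(\beta^{-2}\log(N/\eta))$ snapshots to estimate every $c_u$ within $\beta/3$, with failure probability at most $\eta$. Let $J$ be the set of nodes whose estimate is at least $2\beta/3$.

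On success, $J$ contains every $u$ with $c_u>\beta$. Also $|J|\le9/\beta^2$, because $\sum_u c_u^2\le1$ by Bessel's inequality. If $J$ is larger than this, predict 0.

Otherwise, fit a polynomial of degree at most $d$ in the variables of $J$ by least squares on fresh snapshots, and round it at $1/2$. The dimension is at most
$$D=(1+9/\beta^2)^d=(T/\epsilon)^{O(1/\epsilon^2)}.$$
On success, F4 shows that $O((D/\eta)^2)$ snapshots give the truncated fit an expected squared error of at most $8\Gamma+\eta$. Each classification error costs at least $1/4$ in squared error. The expected error at $v$ is therefore at most
$$\eta+4(8\,\mathbb E_\theta\Gamma+\eta)\le\epsilon+32\Pr[T<\tau_v<\infty].$$
The same snapshots serve all nodes, and each node takes time $O(NK)+\mathrm{poly}(K)$. ∎

### A.8 Proof of Theorem 5

Put $d=64\ell^3q^3$ in part (a) and $d=64\ell$ in part (b). Let $\alpha=1/(\ell d)$ and $h=\lfloor\frac14\log_2N\rfloor$.

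**Network.** The network has three parts.

- There is a complete $d$-ary tree with leaves at level 0 and root at level $\ell$. Each internal node has weight $1/d$ from each child. Each leaf has weight $\alpha$ from each of its $\ell$ ancestors.
- Each leaf $u$ owns $2^h+1$ private *chains*, which are paths of $\ell$ edges of weight 1. It has weight $\alpha$ from the last node of one chain $J_u$.
- All remaining nodes form the *audience*. Each has weight 1 from the root.

The indices $J_u$ are independent and uniform. It suffices to bound the risk averaged over them. For large $N$, at most $\sqrt N$ nodes lie outside the audience, and $h\ge\frac15\log_2N$.

**Seeds.** The first node of each chain is seeded independently with probability $1/2$, and the chain is then *on*. For $1\le j<\ell$, the nodes of level $j$ are seeded independently with probability $s_j$. There are no other seeds. Write $1-p_j=\prod_{i\le j}(1-s_i)$.

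In part (b), take $s_j=1/(2\ell)$.

In part (a), let $\mathcal A$ be a largest subset of $\{0,\dots,q-1\}^{\ell-1}$ with constant coordinate sum. Then $|\mathcal A|\ge q^{\ell-2}/\ell$. Each sample first draws a uniform *address* $a\in\mathcal A$, and then uses the $s_j$ for which
$$p_j=\frac{jq+a_j}{2\ell q}.$$
In both parts $p_{\ell-1}\le1/2$.

**Dynamics.** Define two Boolean labelings $y\le z$ of the tree. At a leaf, $y_u=0$, while $z_u=1$ exactly when $\theta_u\le\alpha$ and chain $J_u$ is on. In either labeling, an internal node has value 1 if it is seeded or the average of its children reaches its threshold. Given the address, induction shows that a node $v$ of level $1\le j<\ell$ satisfies
$$\mathbb Ey_v=p_j,\qquad\mathbb Ez_v\le p_j+\alpha.\tag{6}$$

The final status of the root equals its $z$-value. If that value is 1, the root is active by step $2\ell+1$. If it is 0, consider the tree nodes at which $z$ vanishes both on the node and on all its ancestors. None of them can be the first of this set to activate. Indeed, an internal node in the set could then be supported only by children with $z=1$, and a leaf only by its chain. Neither support reaches the threshold.

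So the audience is final by step $T$, and $\rho_T\le N^{-1/2}$.

A sample *exposes* a leaf $u$ if all ancestors of $u$ have $y=0$. Suppose that $\theta_u\le\alpha$ and that $u$ is not exposed. Then an ancestor is active by step $\ell-1$, so $u$ is active by step $\ell$. No chain can affect $u$ before step $\ell+1$, so this trajectory does not depend on $J_u$. In an exposing sample, the trajectory depends on $J_u$ only through whether that chain is on.

**Decisive leaves.** Call $u$ *decisive* if $\theta_u\le\alpha$ and, in the test sample, flipping $z_u$ flips the value of the root. Let $v_1,\dots,v_\ell$ be the ancestors of $u$. Let $b_j$ be $1/d$ times the sum of the test $z$-values of the children of $v_j$ that lie off the path from $u$ to the root.

Then $u$ is decisive exactly when $\theta_u\le\alpha$, no $v_j$ is a test seed, and
$$b_j<\theta_{v_j}\le b_j+1/d\quad\text{for all }j.\tag{7}$$
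Let $\mathcal G_u$ consist of all addresses and all randomness in the subtrees off this path, including their chains. Since $b_j\le1-1/d$,
$$\tfrac12\alpha d^{-\ell}\le\Pr[u\text{ is decisive}\mid\mathcal G_u]\le\alpha d^{-\ell}.\tag{8}$$

**Decisive leaves are rarely exposed.** Define $b_j^{(i)}$ in the same way as $b_j$, using the $y$-values of training sample $i$. Let $E_i$ be the event that $b_j^{(i)}\le b_j$ for all $j$. It is determined by $\mathcal G_u$.

If $u$ is decisive and sample $i$ exposes it, then $b_j^{(i)}<\theta_{v_j}\le b_j+1/d$ for all $j$. Both $b_j^{(i)}$ and $b_j$ are multiples of $1/d$, so $E_i$ holds. We now bound $\Pr[E_i]$.

*Part (a).* The training and test addresses coincide with probability at most $\ell/q^{\ell-2}$. Otherwise their equal sums force the training address to be larger in some coordinate $j$. Condition on the addresses, and consider the $d-1$ off-path children $c$ of $v_{j+1}$. The variables $y_c^{(i)}-z_c$ are independent and lie in $[-1,1]$. By (6), their mean is at least $1/(2\ell q)-\alpha\ge1/(4\ell q)$.

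By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-(d-1)/(32\ell^2q^2))\le e^{-\ell q}$. Thus
$$\Pr[E_i]\le2\ell/q^{\ell-2}.$$

*Part (b).* Fix $1\le j<\ell$ and consider the same children. The variables $y_c^{(i)}-y_c$ are independent and symmetric. Each is nonzero with probability at least $1/(4\ell)$, since this happens when $c$ is seeded in sample $i$ and $y_c=0$. So they all vanish with probability at most $e^{-15}$. If they do not all vanish, their sum is positive with probability at least $1/4$.

By (6), some child has $z_c\ne y_c$ with probability at most $d\alpha=1/\ell$. Hence
$$\Pr[b_{j+1}^{(i)}\le b_{j+1}]\le\tfrac34+e^{-15}+\tfrac18<0.9.$$
Different values of $j$ involve disjoint subtrees, so $\Pr[E_i]\le0.9^{\ell-1}$.

In both parts, the bound on $K$ gives $\sum_i\Pr[E_i]\le h/2$. Call a leaf *critical* if it is decisive and at most $h$ training samples expose it. Let $C$ be the number of critical leaves. Markov's inequality and (8) give
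$$\mathbb EC\ge\alpha/4.\tag{9}$$

**Second moment.** Take two distinct leaves whose lowest common ancestor has level $j$. Their paths contain $\ell+j-1$ internal nodes. Reveal the thresholds from the leaves upward. If both leaves are decisive, then by (7) each of these internal thresholds lies in an interval of length $1/d$ determined by lower levels. So both are decisive with probability at most $\alpha^2d^{-(\ell+j-1)}$. There are at most $d^{\ell+j}$ such ordered pairs, and therefore
$$\mathbb EC^2\le\alpha+\ell d\alpha^2=2\alpha.\tag{10}$$

**Prediction error.** Fix an audience node, and let $W$ be the event that the learner errs on it. Fix a leaf $u$. Condition on everything except $J_u$ and the seeds of the chains owned by $u$. This determines whether $u$ is critical.

Suppose that it is. The correct answer is then the test bit of chain $J_u$. At most, the learner knows the seeds of all chains and the bits of chain $J_u$ in the exposing samples. Given this information, $J_u$ is uniform among the chains that match those bits.

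At least two chains match with probability at least $1-(1-2^{-h})^{2^h}\ge1/2$. Two distinct matching chains have different test bits with probability $1/2$, and then any guess is wrong for one of them. So the conditional probability of $W$ is at least $1/8$.

Summing over $u$ gives $\mathbb E[C\mathbf 1_W]\ge\mathbb EC/8$. By the Cauchy–Schwarz inequality, (9) and (10),
$$\Pr[W]\ge\frac{(\mathbb EC)^2}{64\,\mathbb EC^2}\ge2^{-11}\alpha.$$
The audience contains at least half of the nodes. The risk is therefore at least $2^{-12}\alpha$, which is the stated value in each part. ∎

### A.9 Proof of Theorem 6

We seed only cascades 1 and 2, and all unspecified weights are zero. Put $\mu=120\epsilon\le1$.

**Part (a).** Let $n=\lfloor N/8\rfloor$, $\kappa=1/(8nN)$ and $B=1-2n\kappa$. Let $Z$ be a uniformly random $n\times n$ binary matrix.

For $a,b\le n$ there are selectors $r_a$, columns $c_b$ and memory nodes $m_a$. There are also four clock nodes $o_1,o_2,o_1',o_2'$. The remaining nodes, at least $N/2$ of them, form the audience.

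Node $o_s$ is always a seed of cascade $s$, and $o_s'$ has weight 1 from it for cascade $s$. Each selector is a seed of cascade 1 with probability $\mu/n$, and each column with probability $1/n$, all independently. The other weights are as follows.

| Node | Cascade 1 | Cascade 2 |
|---|---|---|
| $m_a$ | $B$ from $o_1$; $n\kappa$ from $r_a$; $\kappa Z_{ab}$ from each $c_b$ | $B+(n+\frac12)\kappa$ from $o_2$ |
| audience | $B$ from $o_1'$; $\kappa$ from each $m_a$ | $B+\kappa/2$ from $o_2'$ |

The weights are normalized, and every diffusion ends in two steps. With probability at least $1/2$, all thresholds of the two cascades are at most $B=1-1/(4N)$. Condition on this event.

In step 1, both cascades pass at every memory node. Cascade 1 wins at $m_a$ exactly when $r_a$ is seeded and some seeded column $b$ has $Z_{ab}=1$. In step 2, both cascades pass at every audience node. Cascade 1 wins there exactly when it won at some memory node.

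A trajectory can therefore depend on $Z_{ab}$ only if both $r_a$ and $c_b$ are seeded. This has probability $\mu/n^2$.

With probability at least $\mu/e^2$, the test sample seeds exactly one selector $r_a$ and one column $c_b$. The status of the audience is then given by $Z_{ab}$. If $K\le n^2/(2\mu)$, then with probability at least $1/2$ no training sample seeds this pair. In that case each audience node is mispredicted with probability $1/2$.

The risk, averaged over $Z$, is thus at least $\mu/(16e^2)>\epsilon$.

**Part (b).** All weights are 0 or 1, so the thresholds play no role. For $s=1,2$, take a clock path whose node $o_t^s$ always becomes $s$-active at step $t$.

Suppose that each of the nodes $x$ and $y$ either becomes 1-active at step $t$ or never does. Add three nodes, each with one parent of weight 1 for each cascade.

| Node | Parent for cascade 1 | Parent for cascade 2 |
|---|---|---|
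| $u_1$ | $x$ | $o^2_{t+1}$ |
| $u_2$ | $y$ | $u_1$ |
| $u_3$ | $o^1_{t+4}$ | $u_2$ |

If neither input is 1-active, cascade 2 takes $u_1,u_2,u_3$ at steps $t+2,t+3,t+4$. Otherwise cascade 1 blocks it at step $t+1$ and takes $u_3$ at step $t+5$. This is an OR gate with delay 5, and two cascades never pass at the same node.

Take a power of two $n$ with $N/32<n\le N/16$, and uniformly random bits $Z_1,\dots,Z_n$. Selector $r_a$ is a seed of cascade 1 with probability $\mu/n$. Node $m_a$ has weight $Z_a$ from $r_a$ for cascade 1. Combine the $m_a$ by a complete binary tree of OR gates. The remaining nodes, at least $N/2$ of them, have weight 1 from the output for cascade 1. The depth is $O(\log N)$.

A trajectory depends on $Z_a$ only if $r_a$ is seeded. The test sample seeds exactly one selector with probability at least $\mu/e$. As in part (a), $K\le n/(2\mu)$ forces an average risk of at least $\mu/(8e)>\epsilon$. ∎

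### A.10 Proof of Theorem 7

The bound for $S\ge2$ is Theorem 6(a). For $S=1$, Theorem 1 with accuracy $\epsilon/2$ gives the upper bound, since $T\le1/\epsilon$.

For the lower bound, apply Theorem 5(a) with
$$\ell=\lfloor T/2\rfloor-1,\qquad q=\big\lfloor(2^{19}\ell^4\epsilon)^{-1/3}\big\rfloor.$$
The risk in that theorem is then at least $2\epsilon$, and $\rho_T\le N^{-1/2}\le\epsilon/2$ for large $N$.

Since $\ell^4\epsilon\le c^{4/5}\epsilon^{1/5}$, a small enough $c$ gives $q\ge100\,\epsilon^{-1/15}$. Also $100^{\ell-2}\ge20\ell$ and $\ell-2\ge T/9$. Hence
$$K_1^*(N,T,\epsilon)\ge\frac{q^{\ell-2}}{20\ell}\log_2N\ge(1/\epsilon)^{T/135}\log_2N.$$
The upper bound uses snapshots and the lower bounds allow trajectories, so the result holds for both kinds of sample. ∎
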